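# Keeping Up with a Stochastic Mentor: Polylogarithmic Regret in Online Multi-objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online decision making with $n$ objectives and a mentor whose scores are revealed after the learner acts. Contexts and mentor actions are drawn i.i.d. from an unknown distribution, and the mentor is otherwise arbitrary. Known guarantees let the learner fall behind the mentor by $O(\sqrt{T\log n})$ in $T$ rounds. For payoffs in $[-1,1]$, we give a polynomial-time algorithm that, with high probability, is never behind by more than $O(\sqrt n\,\log^2T\,\log(nT))$ on any objective, regardless of the number of actions. At the cost of a factor $1/\eta$ in this bound, it also earns a $1-\eta$ fraction of the best improvement over the mentor available to any decision rule. The factor $\sqrt n$ is necessary for $T\ge n$. It can be replaced by the $\gamma_2$ norm of any known set containing the payoff vectors. When this set is finite and contains zero, the objectives come in opposite pairs, and $T\ge n\ln n$, we show that the minimax regret equals its hereditary discrepancy up to polylogarithmic factors.

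**Keywords:** multi-objective learning, apprenticeship learning, online learning, discrepancy

## 1. Introduction

In robust multi-objective learning (Agarwal et al., 2014), a learner repeatedly chooses from a menu of actions, each described by its payoffs under $n$ objectives. The learner is never told how the objectives should be weighed. It watches a *mentor* choose from the same menus, and tries to do at least as well under every weighting, and better when possible.

Agarwal et al. proved that the optimal error after $m$ i.i.d. training examples is of order $\sqrt{(\log n)/m}$. They also gave an online algorithm that trails the mentor by $O(\sqrt{T\log n})$ on any sequence of $T$ rounds. They asked what can be achieved in the online stochastic setting, and whether a rational mentor permits better bounds.

It is natural to expect the answer to be $\sqrt T$ again. This is the sum of the optimal batch errors over $T$ rounds. It is also the gap between a randomizing mentor and an exact, independent copy of that mentor. We show that the dependence on $T$ is in fact at most polylogarithmic, and that rationality is not needed.

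As an example, consider a dispatching system that runs alongside a human dispatcher, with one objective for each district served. The human's policy may be far too complicated to learn. Still, if the cases and the human's decisions are i.i.d., the system can promise each district its total under the human's decisions, less an amount polylogarithmic in the number of cases.

**Our contributions.** We give an algorithm for the online stochastic setting whose regret to the mentor is $\tilde O(\gamma)$, simultaneously over all weightings and all times. Here $\gamma$ is the factorization norm of a known set containing the payoff vectors, and $\gamma\le\sqrt n$ for payoffs in $[-1,1]$. The same bound holds while the learner collects any fixed fraction, less than one, of the improvement of the best decision rule. The algorithm runs in polynomial time, plays pure actions, and observes only the mentor's scores.

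We also prove lower bounds. For payoffs in $[-1,1]$ and $n\ge2$, the minimax regret is $\sqrt{\min\{n,T\}}$ up to logarithmic factors. For every finite payoff set that contains zero and has objectives in opposite pairs, it is the hereditary discrepancy of the set up to logarithmic factors, once $T\ge n\ln n$.

**Organization of the paper.** Section 2 states the model and the results, and Section 3 gives intuition. Section 4 develops the parts of the algorithm, and Section 5 assembles them. Section 6 proves the lower bounds. The appendices contain two applications and the standard concentration inequalities that we use.

**Related work.** The model descends from apprenticeship learning (Abbeel and Ng, 2004; Syed and Schapire, 2008). Fast rates are known for the mentor's *own* objective when the mentor is optimal or nearly optimal for it. Joshi et al. (2025) obtain them for finite reward classes. For linear rewards, the logarithmic regret of Gollapudi et al. (2021) has been improved to horizon-free bounds (Dewasurendra, 2026; Cai et al., 2026). These results do not give fast rates on all objectives, or for an arbitrary mentor. General bounds for online stochastic convex programming (Agrawal and Devanur, 2015) are of order $\sqrt T$.

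Online vector balancing is the special case in which every menu is $\{v,-v\}$, the mentor mixes the two actions equally, and the objectives are the coordinates and their negatives. Polylogarithmic bounds are known there (Bansal et al., 2021; Alweiss et al., 2021), and Dang et al. (2026) treat inaccurately observed vectors. In that case the target is known to be zero. In ours it is random, unknown when the learner acts, and possibly on the boundary of what can be achieved.

We borrow several ideas. Our feedback rule is the self-balancing walk of Alweiss et al. (2021). We analyze it backward in time, a familiar device for iterated random maps (Diaconis and Freedman, 1999). Deciding on a new request by adding it to an offline program follows Kesselheim et al. (2014). We average such decisions over subsamples, as in bagging (Breiman, 1996); see Soloff et al. (2024) and Montasser (2026) for recent leave-one-out analyses. We hide one mentor action by the Gaussian noise of differential privacy, whose link to discrepancy is due to Nikolov et al. (2013). The relations among discrepancy measures are from Lovász et al. (1986) and Matoušek et al. (2020).

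## 2. Problem formulation and main results

There are $T\ge2$ rounds. The pairs $(\mathbf R_t,\bar{\mathbf p}_t)$ are drawn independently from an unknown distribution $\mathcal D$. The *context matrix* $\mathbf R_t$ has $n$ columns (objectives) and any finite number of rows (actions). The mentor's action $\bar{\mathbf p}_t$ is a probability vector over the rows. In round $t$ the learner sees $\mathbf R_t$, chooses a probability vector $\mathbf p_t$, and then observes the *score vector* $\bar{\mathbf p}_t^\top\mathbf R_t$. Define

$$\mathtt{Gain}_t=\min_{\mathbf q}\sum_{i\le t}(\mathbf p_i-\bar{\mathbf p}_i)^\top\mathbf R_i\mathbf q,\qquad 
\mathtt{Perf}^*=\sup_{\mathbf p^*}\min_{\mathbf q}\ \mathbb E\big[(\mathbf p^*(\mathbf R)-\bar{\mathbf p})^\top\mathbf R\mathbf q\big].$$

Here $\mathbf q$ ranges over probability vectors on the objectives, and $\mathbf p^*$ over all measurable decision rules. The rule $\mathbb E[\bar{\mathbf p}\mid\mathbf R]$ shows that $\mathtt{Perf}^*\ge0$.

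All rows lie in a known set $V\subset\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm. A *$\gamma$-factorization* of $V$ is a matrix $F$ whose $n$ rows have norm at most one, such that
$$V\subseteq\{\gamma Fx:|x|\le1\}.$$
The least possible $\gamma$ is the factorization norm $\gamma_2(V)$. For $V=[-1,1]^n$, the identity is a $\sqrt n$-factorization.

**Main results.** Our main result is the following.

**Theorem 1** *Consider the i.i.d. setting above. Given $T$, a $\gamma$-factorization of $V$, $\eta\in(0,1]$ and $\delta\in(0,\frac12]$, our algorithm guarantees, for every $\mathcal D$, that with probability at least $1-\delta$,*
$$\mathtt{Gain}_t\ \ge\ (1-\eta)\,t\,\mathtt{Perf}^*-O\Big(\frac{\gamma}{\eta}\,\log^2T\,\log\frac{nT}{\delta}\Big)\qquad\text{for all }t\le T .$$
*It plays pure actions, and runs in time polynomial in $n$, $T$, $\log(1/\delta)$ and the largest number of actions.*

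The factor $1-\eta$ cannot be dropped. Suppose there is one objective, the mentor always earns $0$, and the only other action pays a fair random bit. Then every learner is $\Omega(\sqrt T)$ below $T\,\mathtt{Perf}^*$ with constant probability. Theorem 1 is strongest when $\mathtt{Perf}^*$ is small. For instance, $\mathtt{Perf}^*=0$ whenever the mentor optimizes a fixed weighting.

To state the lower bounds, define the minimax regret
$$\mathtt{Reg}_T(V)=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \mathbb E\max\{0,-\mathtt{Gain}_T\}.$$
For a real matrix $A$ with $k$ rows, let $V_A\subset\mathbb R^{2k}$ consist of $0$ and the vectors $(a,-a)$, where $a$ is a column of $A$. Keeping up with the mentor on $V_A$ means matching each of its $k$ totals from both sides. Let $\operatorname{detlb}(A)$ be the maximum of $|\det B|^{1/r}$ over all $r$ and all $r\times r$ submatrices $B$.

**Theorem 2** *(a) For $n\ge2$, $\mathtt{Reg}_T([-1,1]^n)=\Omega(\sqrt{\min\{n,T\}})$.*

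*(b) For every matrix $A$ with $k$ rows and every $T\ge k\ln(2k)$, $\mathtt{Reg}_T(V_A)\ge\frac14\operatorname{detlb}(A)$.*

Up to logarithmic factors, part (a) is matched by Theorem 1 for $T\ge n$, and by the $O(\sqrt{T\log n})$ bound of Agarwal et al. for $T<n$.

**A characterization: hereditary discrepancy.** Let $\operatorname{herdisc}(A)=\max_{A'}\min_x\|A'x\|_\infty$, where $A'$ ranges over column submatrices and $x$ over sign vectors. Let $\gamma_2(A)$ be the factorization norm of the set of columns. Lovász et al. (1986) proved that $\operatorname{detlb}(A)\le2\operatorname{herdisc}(A)$. Matoušek et al. (2020) proved that
$$\gamma_2(A)\le O(\log 2k)\operatorname{detlb}(A),\qquad \operatorname{herdisc}(A)\le O(\sqrt{\log 2k})\,\gamma_2(A).$$
Stacking $F$ on $-F$ shows that $\gamma_2(V_A)\le\gamma_2(A)$. Theorem 1 with $\eta=1$ and $\delta=1/T$, together with Theorem 2(b), now gives the following.

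**Corollary 3** *For every matrix $A$ with $k$ rows and every $T\ge\max\{2,k\ln(2k)\}$,*
$$\frac{\operatorname{herdisc}(A)}{O(\log^{3/2}2k)}\ \le\ \mathtt{Reg}_T(V_A)\ \le\ \operatorname{herdisc}(A)\cdot O(\log(2k)\log^3T).$$

## 3. Intuition: two approaches that fail, and why the mentor can be tracked

**Idea 1: learn a good rule and follow it.** Let the two actions pay $(1,-1)$ and $(-1,1)$, and let the mentor pick one by a coin toss. Against any fixed rule, the difference in totals is a random walk, and the regret is $\Omega(\sqrt T)$. The learner must therefore react to its accumulated deficit.

**Idea 2: use a guarantee for arbitrary sequences.** Let the objectives be the two coordinates of the plane and their negatives. An adversary offers the actions $\pm u$, where $u$ is a unit vector orthogonal to the current deficit. The mentor tosses a coin. The squared length of the deficit never decreases, and in each round it grows by at least one with probability at least $1/2$. So the regret is again $\Omega(\sqrt T)$, and a proof of Theorem 1 must use independence.

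**Tracking the mentor.** The mentor can create noise only in directions in which the menus offer a choice. The learner can use the same choices to cancel that noise. Suppose it could draw two independent copies of the mentor's action. Their difference would have the same covariance as the mentor's noise, up to a constant. A slight bias between the two copies would then pull the deficit back in each direction at a rate proportional to the noise in that direction.

An arbitrary mentor cannot be copied. We show that two properties of the candidate actions suffice. Their difference must vary enough in every direction, and the desired mean payoff must be reachable with some room left for feedback. Both properties can be obtained from data, without estimating the mentor's policy.

## 4. Tracking a mentor: algorithm and analysis

**Notation.** Divide all payoffs by $\gamma$ and restrict to the row space of $F$, so that $F$ has full column rank $d\le n$. A context becomes a *menu* $S$, a finite subset of the unit ball of $\mathbb R^d$. The mentor's action is a distribution on $S$, whose mean $z$ is determined by the score vector. Let $f_1,\dots,f_n$ be the rows of $F$, let $Q$ be their convex hull, and put
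$$\operatorname{val}(x)=\min_{q\in Q}\langle q,x\rangle .$$
This function is concave and superadditive, and $|\operatorname{val}(x)-\operatorname{val}(y)|\le\|F(x-y)\|_\infty$. In these units $0\le\mathtt{Perf}^*\le2$. For a random vector $x$, write $M(x)=\mathbb E\,xx^\top$.

This section concerns one block of $m\le T$ rounds. Let $\ell=C_0\ln(2nT/\delta)$. An event is *likely* if it fails with probability at most $(2nT)^{O(1)}e^{-\ell}$. All implicit constants are absolute and independent of $C_0\ge1$, which is chosen last. The symbol $\Gamma$ denotes a quantity
$$\Gamma=(1-\eta)\mathtt{Perf}^*-\frac{C\ell}{\eta m},$$
where the absolute constant $C$ may increase from one statement to the next.

Suppose a likely event depends on the data and on some independent auxiliary randomness. By Markov's inequality, it is likely that its conditional failure probability given the data is at most $1/m$. So a likely inequality between bounded quantities can be averaged over the auxiliary randomness at an additive cost $O(1/m)$. We call this *averaging*.

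We use two standard inequalities (Appendix B). First, fix $\lambda>0$. For martingale differences with $|X_i|\le1/\lambda$, it is likely that
$$\Big|\sum_iX_i\Big|\le\lambda\sum_i\mathbb E[X_i^2\mid\text{past}]+\ell/\lambda. \tag{1}$$
Second, let $\bar Y$ be the average of $m$ independent copies of a $d\times d$ random matrix with $0\preceq Y\preceq4\,\mathrm{Id}$, and let $\kappa=64\ell/m$. It is likely that
$$\bar Y\preceq2\,\mathbb EY+\kappa\,\mathrm{Id},\qquad \mathbb EY\preceq2\bar Y+\kappa\,\mathrm{Id}. \tag{2}$$

**Tool: linear feedback.** Given vectors with $|u_i|\le1$ and a number $c\ge1$, let $A_i=\mathrm{Id}-u_iu_i^\top/c$. Fix $t\le m$ and a vector $v$ with $|v|\le1$, and put $v_i=A_{i+1}\cdots A_tv$. If $D_0=0$ and $D_i=A_iD_{i-1}+y_i$, then
$$\langle v,D_t\rangle=\sum_{i\le t}\langle v_i,y_i\rangle. \tag{3}$$
Since $v_{i-1}=A_iv_i$, we have $|v_{i-1}|^2\le|v_i|^2-\langle v_i,u_i\rangle^2/c$. Therefore
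$$|v_i|\le1,\qquad\sum_{i\le t}\langle v_i,u_i\rangle^2\le c. \tag{4}$$

**Lemma 4** *Let $(u_i,x_i)_{i\le m}$ be independent copies of a pair with $|u|\le1$ and $|x|\le4$. Suppose that, for a matrix $N$ and some $K\ge1$,*
$$M(x)\preceq N\preceq K\big(M(u)+\tfrac{\ell}{m}\mathrm{Id}\big).$$
*Let $\alpha\in(0,1]$ and $c\ge28K\ell/\alpha^2$. For fixed $t$ and $v$ as above, it is likely that*
$$\sum_{i\le t}v_i^\top Nv_i\le7Kc\qquad\text{and}\qquad\Big|\sum_{i\le t}\langle v_i,x_i-\mathbb Ex\rangle\Big|\le\alpha c .$$

**Proof** Reveal the pairs in the order $t,t-1,\dots,1$. Then $v_i$ is known before $(u_i,x_i)$ is revealed. Apply (1) with $\lambda=1/2$ to the centered versions of $\langle v_i,u_i\rangle^2\in[0,1]$, whose conditional variances are at most their conditional means. With (4), this gives $\sum_iv_i^\top M(u)v_i\le2c+4\ell$. Hence
$$\sum_iv_i^\top Nv_i\le K(2c+5\ell)\le7Kc.$$
In the same order, the terms $\langle v_i,x_i-\mathbb Ex\rangle$ are martingale differences. They are bounded by $8$ and have conditional variances at most $v_i^\top Nv_i$. With $\lambda=\alpha/(14K)$, inequality (1) bounds their sum by
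$$7\lambda Kc+\ell/\lambda\le\alpha c. \tag{5}$$
∎

It follows that the sampling error of $x$ can be absorbed by small multiples of the vectors $u$.

**Lemma 5** *Under the assumptions of Lemma 4, let $\bar x=\frac1m\sum_ix_i$. Both of the following are likely.*

*(a) There are $p_1,\dots,p_m\in[-\alpha,\alpha]$ with $\big\|F\big(\bar x-\mathbb Ex-\frac1m\sum_ip_iu_i\big)\big\|_\infty\le\frac{28K\ell}{\alpha m}$.*

*(b) For all $q\in Q$, $\ |\langle q,\bar x-\mathbb Ex\rangle|\le\alpha\,\mathbb E|\langle q,u\rangle|+O\big(\frac{K\ell}{\alpha m}\big)$.*

**Proof** Take $c=28K\ell/\alpha^2$ and $y_i=x_i-\mathbb Ex$, and set $p_i=\langle u_i,D_{i-1}\rangle/c$. Then $D_m=\sum_iy_i-\sum_ip_iu_i$. Apply (3) and Lemma 4 with $t=m$ and $v=f_j$ to get $\|FD_m\|_\infty\le\alpha c$. Apply them with $v=u_{t+1}$, which is independent of the first $t$ pairs, to get $|p_{t+1}|\le\alpha$. This proves (a).

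Part (b) involves only the law of $u$, so we may draw the $u_i$ independently of the $x_i$. By (a), it is likely that for all $q\in Q$,
$$|\langle q,\bar x-\mathbb Ex\rangle|\le\frac\alpha m\sum_i|\langle q,u_i\rangle|+\frac{28K\ell}{\alpha m}.$$
Averaging over the $u_i$ proves (b). ∎

**Tool: insertion.** A *solver* takes a list of $m$ inputs and assigns a possibly random output to each. We always present the list in random order, so the solver treats its inputs symmetrically. Fix a *pool* of $2m-1$ inputs. A *bag* is a set $I$ of $m-1$ pool indices, and a *batch* is a set $J$ of $m$ pool indices. To *insert* an input into a bag is to run the solver on the bag together with that input, and keep the output assigned to it.

The map $(I,i)\mapsto(I\cup\{i\},i)$ is a bijection from pairs with $i\notin I$ to pairs with $i\in J$. This proves the following.

**Lemma 6** *Given the pool, the following two experiments have the same output distribution.*

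1. *Choose a uniform bag $I$ and a uniform $i\notin I$, and insert input $i$ into $I$.*
2. *Run the solver on a uniform batch $J$, and keep the output of a uniform $i\in J$.*

The second experiment inherits the guarantees of the solver. In the first, if the pool is i.i.d., the $m$ inputs outside $I$ form a fresh sample.

### 4.1. Special case: two good candidates are given

A *pair rule* maps a menu $S$ to two random actions $a^+,a^-\in S$, without seeing $z$. For a fresh example, put
$$u=\tfrac12(a^+-a^-),\qquad\xi=\tfrac12(a^++a^-)-z .$$
Then $|u|\le1$, $|\xi|\le2$ and $a^\pm-z=\xi\pm u$. Let $K=C_1/\eta$ for a large absolute constant $C_1$. We call the rule *good* if
$$N:=2M(\xi)+2M(u)\ \preceq\ K\big(M(u)+\tfrac\ell m\mathrm{Id}\big), \tag{6}$$
$$\mathbb E\langle q,\xi\rangle+\tfrac14\mathbb E|\langle q,u\rangle|\ \ge\ \Gamma\qquad\text{for all }q\in Q. \tag{7}$$

Algorithm 1 biases the choice between the candidates by two terms. The first is learned from earlier examples and supplies the right drift. The second is feedback.

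---
**Algorithm 1** (one block, given a pair rule)

**Given:** a pair rule and $3m-1$ training examples. Let $c=2800K\ell$.

- **Apply** the rule to $m$ examples to get $\xi'_1,\dots,\xi'_m$. Apply it to the others to get a pool $u'_1,\dots,u'_{2m-1}$.
- **Define** a solver that, on inputs $u_1,\dots,u_m$, outputs $p_1,\dots,p_m\in[-\frac12,\frac12]$ maximizing $\operatorname{val}$ of
$$\tfrac1m\textstyle\sum_j\xi'_j+\tfrac1m\sum_jp_ju_j. \tag{8}$$
- **Run** the solver on $m^2$ independent uniform batches. Let $\hat r$ be the average of the resulting vectors (8), and set $D_0=0$.

**In each round** $i=1,\dots,m$:

- **Draw** $a_i^\pm$ from the pair rule. Insert $u_i$ into a fresh uniform bag to get $p_i^0$.
- **Set** $p_i=p_i^0-\operatorname{clip}(\langle u_i,D_{i-1}\rangle/c)$, clipping to $[-\frac12,\frac12]$.
- **Draw** a sign $\varepsilon_i$ with mean $p_i$, and play $a_i=a_i^{\varepsilon_i}$.
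- **Observe** $z_i$ and set $D_i=D_{i-1}+a_i-z_i-\hat r$.
---

**Lemma 7** *Fix a good pair rule. It is likely that, for all $t\le m$,*
$$\operatorname{val}\Big(\sum_{i\le t}(a_i-z_i)\Big)\ge(1-\eta)\,t\,\mathtt{Perf}^*-O(\ell/\eta).$$

**Proof** Let $r$ be the expectation of $\hat r$ given the vectors $\xi'_j$ and $u'_j$. The vectors (8) have norm at most $5/2$. So for any fixed $w$ with $|w|\le1$, Hoeffding's inequality makes it likely that
$$m\,|\langle w,r-\hat r\rangle|\le4\sqrt\ell. \tag{9}$$

**Step 1** *It is likely that $\operatorname{val}(r)\ge\Gamma$.*

The vectors $\mathbb E[\xi+p(u)u]$, for measurable $p$ with $|p|\le\frac14$, form a bounded convex set. Its support function at $q$ is the left side of (7). By the minimax theorem, some such $p^*$ satisfies $\operatorname{val}(\mathbb E[\xi+p^*(u)u])\ge\Gamma-1/m$.

Fix a batch and relabel its members $u'_1,\dots,u'_m$. Put $x_j=\xi'_j+p^*(u'_j)u'_j$. The pairs $(u'_j,x_j)$ are i.i.d., and $M(x_j)\preceq N$. Let $p_j$ be given by Lemma 5(a) with $\alpha=1/4$. The coefficients $p^*(u'_j)-p_j$ are feasible, and for them $\operatorname{val}$ of (8) is at least $\Gamma$. Now average over the batch and use concavity.

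**Step 2** *The process without clipping stays small in every fixed direction.*

Now put $x_i=\xi_i+p_i^0u_i$ and $\zeta_i=\varepsilon_i-p_i$. Given the training data, the pairs $(u_i,x_i)$ are i.i.d. and $M(x_i)\preceq N$. Let $\beta$ be the conditional mean of $x_i$. Define
$$D'_0=0,\qquad D'_i=A_iD'_{i-1}+x_i-\hat r+\zeta_iu_i .$$
We claim that for fixed $t\le m$ and $|v|\le1$, it is likely that $|\langle v,D'_t\rangle|\le c/2$. Let $\bar v=\frac1m\sum_{i\le t}v_i$. By (3),
$$\langle v,D'_t\rangle=\sum_{i\le t}\langle v_i,x_i-\beta\rangle+m\langle\bar v,\beta-r\rangle+m\langle\bar v,r-\hat r\rangle+\sum_{i\le t}\zeta_i\langle v_i,u_i\rangle .$$
We bound the absolute value of each term.

By Lemma 4 with $\alpha=1/10$, the first term is at most $c/10$. The lemma and convexity also give $m\,\bar v^\top N\bar v\le7Kc$.

The vector $\bar v$ depends only on $v$ and $u_1,\dots,u_t$. Since the pair rule is fixed, $\bar v$ is independent of the training data and of $\hat r$. We condition on it. Let $p_I(u)$ be the expected output when $u$ is inserted into bag $I$. By Lemma 6,
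$$m(\beta-r)=\sum_{j\le m}(\mathbb E\xi-\xi'_j)+\mathbb E_I\sum_{j\notin I}\Big(\mathbb E_u[p_I(u)u]-p_I(u'_j)u'_j\Big).$$
The first sum has $m$ independent centered terms. So does each inner sum, given the vectors $\xi'_j$ and the members of $I$. In direction $\bar v$, each of these sums has variance at most $m\,\bar v^\top N\bar v\le7Kc$. By (1) and (5), each is likely at most $c/10$ in that direction. Each inner sum always has norm at most $m$. Averaging over $I$ therefore bounds the second term by $c/5+1$.

The third term is at most $4\sqrt\ell$ by (9).

For the fourth, condition on everything except the coins used to draw the signs. The summands are then martingale differences bounded by $2$, and their total conditional variance is at most $c$ by (4). So (1) and (5) give the bound $c/10$.

The four bounds add up to at most $c/2$, which proves the claim.

**Finishing the proof** Apply the claim for every $t$, with $v=f_1,\dots,f_n$. For $t<m$, apply it also with $v=u_{t+1}$, which is independent of $D'_t$. By induction, clipping never changes a value, and $D_t=D'_t$ for all $t$. Thus $\|FD_t\|_\infty\le c/2$. Since $\sum_{i\le t}(a_i-z_i)=t\hat r+D_t$, the lemma follows from Step 1 and from (9) with $w=f_1,\dots,f_n$. ∎

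### 4.2. The general case: learning the candidates

Start from any *reference rule*, which maps a menu $S$ to a random action $b\in S$. We construct a second action $a\in S$ with two properties. It differs from $b$, in second moment, by at least a fixed fraction of what the mentor does. Its shortfall from the desired payoff is also small compared with $a-b$.

Attach an independent draw of $b$ to each example, and write $x=z-b$. Let $\sigma=C_2\sqrt\ell$ for a large absolute constant $C_2$.

---
**Algorithm 2** (refining a reference rule)

**Given:** a reference rule and two groups of $3m-1$ examples. In each group, let $\hat M$ be the average of $xx^\top$ over $m$ examples. The other $2m-1$ examples form that group's pool.

**Define** the following program, for a list $(S_i,b_i)_{i\le m}$ and a *target* $y\in\mathbb R^d$. Over distributions $P_i$ on $S_i$,
$$\begin{aligned}\text{maximize}\quad&\operatorname{val}\Big(\sum_i\mathbb E_{a\sim P_i}[a-b_i]-y\Big)\\ \text{subject to}\quad&\frac1m\sum_i\mathbb E_{a\sim P_i}(a-b_i)(a-b_i)^\top\succeq\frac\eta8\big(\hat M-3\kappa\,\mathrm{Id}\big).\end{aligned} \tag{10}$$
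Its outputs are $a_i\sim P_i$. If it is infeasible, they are arbitrary actions.

**On a new pair** $(S,b)$:

- **Draw** a uniform group, a uniform bag $I$ from its pool, and $G\sim\mathcal N(0,\sigma^2\mathrm{Id})$.
- **Solve** (10) on the bag together with $(S,b)$, in random order, with $y=\sum_{i\in I}x_i+G$.
- **Return** the action $a$ assigned to $(S,b)$.
---

**Lemma 8** *Fix any reference rule. It is likely, over the training data of Algorithm 2, that on a fresh example*
$$M(z-b)\preceq O(1/\eta)\big(M(a-b)+\tfrac\ell m\mathrm{Id}\big), \tag{11}$$
$$\mathbb E\langle q,a-z\rangle+\tfrac1{12}\mathbb E|\langle q,a-b\rangle|\ge\Gamma\qquad\text{for all }q\in Q. \tag{12}$$
*The constants do not depend on the reference rule.*

**Proof** Let $\alpha=1/48$. Steps 1–3 concern a single group. Let $\bar x$ be the average of $x$ over its pool, and let $w=a-b$ when this group is used.

We first analyze a rule that peeks at the mentor's action. It adds the new example's $x$ to the target, and we write $\tilde w$ for its value of $a-b$. This rule is insertion for the symmetric solver that runs (10) with $y$ equal to $G$ plus the sum of all $m$ vectors $x_i$.

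**Step 1** *For a fixed batch $J$, it is likely that the symmetric solver's program is feasible and that its solution satisfies*
$$\operatorname{val}\Big(\frac1m\sum_{i\in J}(\mathbb E_{P_i}a-z_i)\Big)\ge\Gamma. \tag{13}$$

Choose a decision rule $\pi^*$ within $1/m$ of $\mathtt{Perf}^*$. Let $x_i^*$ be the mean of $\pi^*(S_i)$ minus $z_i$. Apply Lemma 5(a) to the vectors $x_i^*$, with $u_i=x_i^*/2$, with $4$ in place of $K$, and with $\eta$ in place of $\alpha$. It gives $p_i\in[-\eta,\eta]$ such that
$$\operatorname{val}\Big(\frac1m\sum_{i\in J}(1-p_i/2)x_i^*\Big)\ge\mathtt{Perf}^*-O\Big(\frac{\ell}{\eta m}\Big).$$
Put $\theta_i=(1-\eta)(1-p_i/2)\in[0,1-\eta/2]$. Let $P_i^\circ$ follow $\pi^*(S_i)$ with probability $\theta_i$, and the mentor's distribution otherwise. Its mean is $z_i+\theta_ix_i^*$, so $P^\circ$ satisfies (13).

By Jensen's inequality, the second moment of $P_i^\circ$ about $b_i$ is at least $\frac\eta2x_ix_i^\top$. Two applications of (2) give
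$$\hat M\preceq2M(x)+\kappa\,\mathrm{Id}\preceq\frac4m\sum_{i\in J}x_ix_i^\top+3\kappa\,\mathrm{Id}.$$
So $P^\circ$ is feasible. Replacing it by the optimizer lowers the left side of (13) by at most $2\|FG\|_\infty/m$. It is likely that $\|FG\|_\infty\le\sigma\sqrt{2\ell}=O(\ell)$, which completes the step.

**Step 2** *It is likely that, for all $q\in Q$,*
$$M(x)\preceq O(1/\eta)\big(M(\tilde w)+\tfrac\ell m\mathrm{Id}\big),\qquad \mathbb E\langle q,\tilde w\rangle+\alpha\,\mathbb E|\langle q,\tilde w\rangle|\ge\langle q,\bar x\rangle+\Gamma. \tag{14}$$

Let $w^\circ$ be the value of $a_i-b_i$ in the second experiment of Lemma 6, and take its moments given the training data. Average Step 1 over $J$ and $G$, and use (2) to bound $\hat M$ from below. This gives
$$M(w^\circ)\succeq\tfrac\eta{16}M(x)-O(\ell/m)\,\mathrm{Id},\qquad\mathbb E\langle q,w^\circ\rangle\ge\langle q,\bar x\rangle+\Gamma\quad(q\in Q). \tag{15}$$

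Next fix a bag $I$, and condition on its members and on $\hat M$. For an example $\omega=(S,b,z)$, let $\mu_I(\omega)$ and $Y_I(\omega)$ be the mean and second moment of $\tilde w$ when $\omega$ is inserted into $I$. The $m$ examples outside $I$ are i.i.d. Apply Lemma 5(b) to $\mu_I$, with $u=\mu_I/2$ and with $4$ in place of $K$. Apply (2) to $Y_I$. It is likely that, for all $q\in Q$,
$$\frac1m\sum_{i\notin I}\langle q,\mu_I(\omega_i)\rangle\le\mathbb E\langle q,\mu_I\rangle+\alpha\,\mathbb E|\langle q,\mu_I\rangle|+O(\ell/m),$$
$$\frac1m\sum_{i\notin I}Y_I(\omega_i)\preceq2\,\mathbb EY_I+\kappa\,\mathrm{Id}.$$
Average over $I$. By Lemma 6, the left sides become $\mathbb E\langle q,w^\circ\rangle$ and $M(w^\circ)$. By Jensen's inequality, the average of $\mathbb E|\langle q,\mu_I\rangle|$ is at most $\mathbb E|\langle q,\tilde w\rangle|$. Together with (15), this proves (14).

**Step 3** *The bounds (14) hold with $w$ in place of $\tilde w$ and $3\alpha$ in place of $\alpha$.*

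Fix the training data, the bag and the new example. The two rules solve the same program, with Gaussian targets whose means differ by $x$. Under the actual rule, the density ratio of the peeking target to the actual target is
$$\Lambda=e^{sZ-s^2/2},$$
where $Z$ is standard normal and $s=|x|/\sigma\le2/\sigma$. For large $C_2$, we have $\Pr[|\Lambda-1|>\alpha]\le e^{-2\ell}$ and $\mathbb E(\Lambda-1)^2=e^{s^2}-1\le1$. By Cauchy–Schwarz, every function $\psi$ with $|\psi|\le4$ therefore satisfies
$$|\mathbb E\psi(\tilde w)-\mathbb E\psi(w)|=|\mathbb E(\Lambda-1)\psi(w)|\le\alpha\,\mathbb E|\psi(w)|+4e^{-\ell}.$$
This persists after taking expectations over the bag and the example. Apply it to $\langle q,\cdot\rangle$, to $|\langle q,\cdot\rangle|$, and to $\langle v,\cdot\rangle^2$ for unit vectors $v$. The step follows because $e^{-\ell}\le1/m$ and $\alpha+\alpha(1+\alpha)\le3\alpha$.

**Finishing the proof** Averaging the matrix bounds of the two groups gives (11).

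For (12), we must replace $\bar x$ by $\mathbb Ex$. Mark the two groups by superscripts. The law of $w^{(2)}$ is determined by the second group, which is independent of the first. Condition on the second group and on its matrix bound from Step 3. Apply Lemma 5(b) to a batch of the first pool, with $u=w^{(2)}/2$ and with $O(1/\eta)$ in place of $K$. Averaging over the batch gives, for all $q\in Q$,
$$\langle q,\bar x^{(1)}\rangle\ge\mathbb E\langle q,x\rangle-\alpha\,\mathbb E|\langle q,w^{(2)}\rangle|-O\Big(\frac\ell{\eta m}\Big).$$
The same holds with the groups exchanged. Combine these bounds with Step 3 and average over the two groups:
$$\mathbb E\langle q,a-b\rangle+4\alpha\,\mathbb E|\langle q,a-b\rangle|\ge\mathbb E\langle q,z-b\rangle+\Gamma .$$
This is (12). ∎

The pair $(a,b)$ need not be good, because $b$ may perform badly. We repair this by iterating, with geometrically increasing weights.

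Let $L=\lceil\log_2T\rceil+1$, and let $b_0$ be the first action of the menu. For $k=1,\dots,L$, obtain $b_k$ from $(S,b_{k-1})$ by Algorithm 2, trained on new examples with the rule for $b_{k-1}$ as reference. The *chain rule* draws $b_0,\dots,b_L$, independently picks $k\in\{1,\dots,L\}$ with probability $\rho_k=2^{k-1}/(2^L-1)$, and returns $(a^+,a^-)=(b_k,b_{k-1})$.

**Lemma 9** *It is likely that the chain rule is good.*

**Proof** Apply Lemma 8 at each level, conditionally on the training data of the earlier levels. When level $k$ is picked, $\xi=u-(z-b_{k-1})$. Hence
$$M(\xi)\preceq2M(u)+2\sum_k\rho_kM(z-b_{k-1}).$$
Since $\sum_k\rho_kM(b_k-b_{k-1})=4M(u)$, inequality (11) gives (6) when $C_1$ is large enough.

Now fix $q\in Q$. Put $e_k=\mathbb E\langle q,b_k-z\rangle$ and $W_k=\mathbb E|\langle q,b_k-b_{k-1}\rangle|$. By (12), $e_k\ge\Gamma-W_k/12$ for $k\ge1$. Also $e_0\ge-2\ge\Gamma-4$. Set $\rho_{L+1}=0$, so that $\rho_{k+1}\le2\rho_k$ for all $k$. Then
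$$\mathbb E\langle q,\xi\rangle=\sum_{k=1}^L\rho_k\frac{e_k+e_{k-1}}2\ \ge\ \Gamma-2\rho_1-\frac1{24}\sum_{k=1}^L(\rho_k+\rho_{k+1})W_k\ \ge\ \Gamma-2\rho_1-\frac18\sum_{k=1}^L\rho_kW_k .$$
Finally, $\sum_k\rho_kW_k=2\,\mathbb E|\langle q,u\rangle|$ and $\rho_1\le1/m$. This proves (7). ∎

## 5. The online algorithm

The chain rule and Algorithm 1 together use $(2L+1)(3m-1)$ training examples. This is at most $L'm$, where $L'=6L+3$. We take them from the past rounds.

---
**Algorithm 3** (online learning from a stochastic mentor)

**Play** arbitrarily for $L'$ rounds. Then repeat the following, stopping at round $T$.

- **Set** $m=\lfloor t/L'\rfloor$, where $t$ is the number of completed rounds.
- **Train** the chain rule and Algorithm 1 on disjoint sets of past examples, with fresh randomness.
- **Play** the next $m$ rounds by Algorithm 1.
---

**Proof of Theorem 1** The examples do not depend on the learner's actions, and the schedule is deterministic. Thus the examples used to train and play any one block are i.i.d., and Lemmas 9 and 7 apply to it.

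Each full block multiplies $t$ by at least $1+1/(2L')$. So there are $O(L'\log T)=O(\log^2T)$ blocks. For large $C_0$, a union bound shows that the conclusion of Lemma 7 holds in all of them with probability at least $1-\delta$.

Each of the first $L'$ rounds falls short of $(1-\eta)\mathtt{Perf}^*$ by at most $4$. By superadditivity of $\operatorname{val}$, for every $t\le T$,
$$\mathtt{Gain}_t\ge(1-\eta)\,t\,\mathtt{Perf}^*-4L'-O(\log^2T)\cdot O(\ell/\eta).$$
Multiplying by $\gamma$ restores the original units.

For the running time, we count arithmetic operations and Gaussian draws as elementary steps. One evaluation of the chain rule solves at most $L$ programs (10), because the reference actions of the pools are drawn once and stored. So the algorithm solves polynomially many linear and semidefinite programs of polynomial size. The proofs are unaffected if feasible programs are solved to additive accuracy $1/m$ and the constraint in (10) is violated by at most $\mathrm{Id}/m$. The ellipsoid method achieves this in polynomial time. For (10), one can maximize the objective minus $3m^2$ times the largest eigenvalue violation, which is a concave function on a product of simplices. ∎

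## 6. Lower bound

We now prove Theorem 2. The learner cannot cancel the part of a mentor's coin toss that is orthogonal to all later contexts.

**Proof of Theorem 2** Let $B$ be a nonsingular $r\times r$ submatrix of $A$. (If there is none, part (b) is trivial.) In round $t$, pick one of its $r$ column indices $j_t$ uniformly. Offer the actions $0$ and $(A_{j_t},-A_{j_t})$. The mentor takes the second action when an independent fair bit $\chi_t$ equals $1$. If the learner puts weight $p_t$ on that action, then
$$-\mathtt{Gain}_T\ge\|y\|_\infty\ge|y|/\sqrt r,\qquad\text{where } y=\sum_t(p_t-\chi_t)B_{j_t}.$$

Condition on $j_1,\dots,j_T$. List the distinct columns of $B$ that occur as $B^{(1)},\dots,B^{(h)}$, ordered so that their last occurrences satisfy $\tau_1>\dots>\tau_h$. Let $g_1,\dots,g_h$ be their Gram–Schmidt orthonormalization, and put $\lambda_i=\langle g_i,B^{(i)}\rangle$.

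Every column that occurs after round $\tau_i$ is orthogonal to $g_i$. Therefore $\langle g_i,y\rangle$ equals $-\chi_{\tau_i}\lambda_i$ plus a quantity independent of $\chi_{\tau_i}$. This gives $\mathbb E|\langle g_i,y\rangle|\ge\lambda_i/2$. By Jensen's inequality,
$$\mathbb E[-\mathtt{Gain}_T\mid j_1,\dots,j_T]\ \ge\ \frac1{2\sqrt r}\Big(\sum_{i\le h}\lambda_i^2\Big)^{1/2}. \tag{16}$$

For (b), choose $B$ attaining $\operatorname{detlb}(A)$. With probability at least $1-re^{-T/r}\ge1/2$, all its columns occur. In that case $\prod_i\lambda_i=|\det B|$. By the inequality of arithmetic and geometric means, the right side of (16) is then at least $\frac12|\det B|^{1/r}$.

For (a), let $A=B$ be a Hadamard matrix whose order $r$ is the largest power of two not exceeding $n/2$. Set any remaining objectives to zero. Then $\lambda_i=\sqrt r$, and the right side of (16) is $\sqrt h/2$. Since $h\le\min\{r,T\}$ and $\mathbb Eh\ge(1-1/e)\min\{r,T\}$, we have $\mathbb E\sqrt h\ge(1-1/e)\sqrt{\min\{r,T\}}$. ∎

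## 7. Conclusions and open questions

With i.i.d. examples, a learner can keep up with an arbitrary mentor on all objectives with regret polylogarithmic in the horizon, while also collecting most of the best possible improvement. For two-sided matching problems and long horizons, hereditary discrepancy determines the regret up to logarithmic factors.

Several questions remain. We have not optimized the logarithms, and we do not know whether the expected regret at a given time can be bounded independently of $T$. We have not determined the best trade-off between $\eta$ and the additive term. For a particular payoff set whose objectives are not paired, the regret can be far below $\gamma_2$, and a one-sided analogue of Corollary 3 would be of interest. Finally, it would be useful to replace the semidefinite programs by a method that accesses the menus only through best responses.

## References

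P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. In *ICML*, 2004.

A. Agarwal, A. Badanidiyuru, M. Dudík, R. E. Schapire, and A. Slivkins. Robust multi-objective learning with mentor feedback. In *COLT*, 2014.

S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

N. Bansal, H. Jiang, R. Meka, S. Singla, and M. Sinha. Online discrepancy minimization for stochastic arrivals. In *SODA*, 2021.

L. Breiman. Bagging predictors. *Machine Learning*, 24:123–140, 1996.

Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, and D. Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

T. Dang, D. Halpern, A. Makur, A. Psomas, J. Singh, and P. Verma. Fair division under inaccurate preferences. arXiv:2602.24169, 2026.

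P. Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.

P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41:45–76, 1999.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In *NeurIPS*, 2021.

N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. In *STOC*, 2014.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020. arXiv:1408.1376.

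O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. In *STOC*, 2013.

J. A. Soloff, R. F. Barber, and R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.

U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. In *Advances in Neural Information Processing Systems 20*, 2008.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

## Appendix A. Two applications

Both applications use Theorem 1 with $\eta=1$. They assume i.i.d. examples, and their bounds hold at all times $t\le T$ with probability at least $1-\delta$.

**Unknown nonlinear utilities.** Agarwal et al. also asked about utilities other than weighted averages of the objectives. Suppose each action has $k$ attributes $r_1,\dots,r_k\in\{1,\dots,H\}$, with $H\ge2$. Consider all utilities $\sum_jq_jh_j(r_j)$, where $\mathbf q$ is a probability vector and each $h_j$ is a nondecreasing function into $[0,1]$. Each such utility is a nonnegative combination, of total weight at most one, of the $kH$ objectives $\mathbf 1\{r_j\ge\theta\}$.

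Every value lies in $O(\log H)$ dyadic intervals, and every set $\{\theta,\dots,H\}$ is a disjoint union of $O(\log H)$ of them. This gives a factorization with $\gamma=O(\sqrt k\log H)$. Hence the learner trails the mentor by
$$O\big(\sqrt k\,\log H\,\log^2T\,\log(kHT/\delta)\big)$$
under all these utilities at once.

**Matching group totals.** Suppose individuals arrive with binary outcomes, each revealed after the learner has predicted it. Each individual belongs to at most $s$ of $k$ known groups, with membership vector $g\in\{0,1\}^k$. Let the predictions $0$ and $1$ have rows $0$ and $(g,-g)$, and let the outcome act as the mentor. Then $\gamma\le\sqrt s$. In every group, the predicted and actual numbers of positive outcomes therefore differ by $O(\sqrt s\,\log^2T\,\log(kT/\delta))$. A forecaster who reports the true conditional probabilities can have error of order $\sqrt T$.

## Appendix B. Concentration inequalities

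Inequality (1) is a form of Freedman's (1975) inequality. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process
$$\exp\Big(\pm\lambda\sum_iX_i-\lambda^2\sum_i\mathbb E[X_i^2\mid\text{past}]\Big)$$
is a supermartingale for either sign. By Markov's inequality, (1) fails with probability at most $2e^{-\ell}$.

Inequality (2) follows from this case of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1).

**Lemma 10** *Let $X_1,\dots,X_m$ be independent $d\times d$ matrices with $0\preceq X_i\preceq R\,\mathrm{Id}$ and $\mathbb EX_i=\mathrm{Id}$. With probability at least $1-2d\,e^{-m/(8R)}$, their average lies between $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$.*

If $\kappa\ge4$, then (2) is trivial. Otherwise let $W=\mathbb EY+\kappa\,\mathrm{Id}$, and apply the lemma to $X_i=W^{-1/2}(Y_i+\kappa\,\mathrm{Id})W^{-1/2}$ with $R=8/\kappa$. This gives $\frac12W\preceq\bar Y+\kappa\,\mathrm{Id}\preceq2W$ with probability at least $1-2de^{-\ell}$, which is (2).
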